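# Iterated approximations in hesitant fuzzy soft β-covering approximation spaces: a normal form and an undecidable problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hesitant fuzzy soft β-covering approximation space, a membership degree is compared with the threshold β by one of six inclusion relationships. This article asks whether one can decide if repeated lower and upper approximation ever brings a given object up to the threshold. For five of the relationships the answer is yes. For the mean relationship it is no, even in one fixed finite space that comes from a classical covering. In such spaces we prove a Kuratowski-type normal form: a composition of approximations is determined by its first and last operators and three integers, and the $2^k$ compositions of length $k\geqslant2$ give at most $2k^2-6k+8$ results. This bound is sharp. We then show that three integers are enough for undecidability, by proving that no algorithm decides the solvability of $P(a,b,c,2^a,2^b)\geqslant0$ in natural numbers for integer polynomials $P$.

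## 1. Introduction

Rough set theory, founded by Pawlak [11], describes a set by a lower and an upper approximation. When these are built from the neighborhoods of a covering, they are the interior and closure of a topology. Repeating them therefore gives little: by Kuratowski's theorem [5], at most seven sets arise from a given one.

The theory has been carried over to graded data, notably through the fuzzy β-coverings of Ma [8]. In the hesitant fuzzy sets of Torra [13], an object has several grades at once, such as the scores of a panel of experts. Lu, Xu et al. [7] count repeated scores and compare the resulting lists by six inclusion relationships $\subset_p,\subset_a,\subset_m,\subset_s,\subset_t,\subset_n$. Lu [6] attached a β-covering approximation space to each of them.

For five of the six spaces, Section 4 of [6] gives conditions under which the once and twice iterated approximations form a chain. For the space based on the mean relationship $\subset_m$, it gives no statement about iteration. This suggests the following *acceptance problem*.

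> Given a hesitant fuzzy set $X$ and an object $x$, is there a composition $w$ of lower and upper approximations such that $\beta\subset_*(wX)(x)$?

This article answers the question for all six relationships.

(1) For $*\in\{p,a,s,t,n\}$ the problem is decidable (Proposition 3.2).

(2) For $*=m$ it is undecidable. For every rational β with mean strictly between 0 and 1, this happens in a single finite space whose table contains only 0 and 1, with $x$ fixed and $X$ using three grades (Theorem 4.5).

(3) In spaces with such tables, $wX$ depends only on the first and last operators of $w$ and on three integers (Theorem 3.6). Conversely, the sign pattern of any exponential polynomial in these integers can be realized (Theorem 3.8).

The closest undecidability results concern probabilistic automata on bounded languages [1, 2]. They encode Hilbert's tenth problem using a separate block of letters for each unknown. By (3), only three unknowns are available here, and exponentiation applies only to the unknowns themselves.

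The representations of recursively enumerable sets known to us do not have this form. Polynomial representations use nine unknowns in [3], and four in recent work of Sun and Xie, as quoted in [14]. The representations of Jones and Matiyasevich [4] with at most three unknowns apply exponentiation to compound expressions and iterate it. We therefore prove the representation that is needed (Theorem 4.4). To our knowledge it is new. Its proof borrows two classical devices: Gödel's coding by remainders, and the method of Matiyasevich and Robinson [10] for reading the value of a polynomial from one coefficient of a power of a code (see also [12, Lemma 2.4]).

Section 2 recalls the definitions. Section 3 describes iterated approximations. Section 4 proves undecidability, and Section 5 concludes.

## 2. Basic knowledge of hesitant fuzzy soft β-covering approximation spaces

The universe $U$ and the parameter set $A$ are finite, and $\mathbb N=\{0,1,2,\dots\}$. As in [6], the symbols $\sqcap,\sqcup,\sqsubseteq$ are used for classical sets. In algorithmic statements all grades are rational.

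### 2.1. Reviews of hesitant fuzzy sets

**Definition 2.1** [7, 13]. A *hesitant fuzzy element* $h$ is a nonempty finite multiset of grades in $[0,1]$. Its least grade, greatest grade, size and mean are $h^-$, $h^+$, $|h|$ and $\operatorname{mean}[h]$.

(1) The union $\bigcup_i h_i$ pools the grades of the $h_i$ and keeps those that are at least $\max_i h_i^-$.

(2) The intersection $\bigcap_i h_i$ pools the grades and keeps those that are at most $\min_i h_i^+$.

(3) The complement $h^c$ replaces each grade $\tau$ by $1-\tau$.

A *hesitant fuzzy set* assigns an element to each object of $U$, and operations act objectwise. The family of these sets is $HF(U)$.

Pooling adds multiplicities, as in the computations of [6]. For example, $\{0.2,0.3,0.4\}\cap\{0.2,0.4,0.5\}=\{0.2,0.2,0.3,0.4,0.4\}$.

### 2.2. Inclusion relationships

**Definition 2.2** [7]. Let $g$ and $h$ have the grades $g_1\geqslant g_2\geqslant\cdots$ and $h_1\geqslant h_2\geqslant\cdots$.

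(1) $g\subset_p h$ if $g^+\leqslant h^+$.

(2) $g\subset_a h$ if $g^+\leqslant h^+$ and $g^-\leqslant h^-$.

(3) $g\subset_m h$ if $\operatorname{mean}[g]\leqslant\operatorname{mean}[h]$. Equality of the means is written $g=_mh$.

(4) $g\subset_s h$ if $|g|\geqslant|h|$ and $g_i\leqslant h_i$ for $i\leqslant|h|$.

(5) $g\subset_t h$ if $|g|<|h|$ and $g_i\leqslant h_i$ for $i\leqslant|g|$.

(6) $g\subset_n h$ if $g^+\leqslant h^-$.

### 2.3. Neighborhoods and approximations

**Definition 2.3** [6]. Let β be a hesitant fuzzy element, $F:A\to HF(U)$ and $*\in\{p,a,m,s,t,n\}$. Then $T_*=(U,F,A)_\beta$ is a *hesitant fuzzy soft $*\beta$-covering approximation space* if $\beta\subset_*\bigcup_{e\in A}F(e)(x)$ for all $x\in U$. The neighborhood of $x$ is
$$\widetilde{SN}^{*\beta}_x=\bigcap\{F(e):\beta\subset_*F(e)(x)\}.$$
The lower and upper approximations of $X\in HF(U)$ are
$$\widetilde{SN}^{*\beta}_-(X)(x)=\bigcap_{y\in U}\big((\widetilde{SN}^{*\beta}_x)^c(y)\cup X(y)\big),\qquad
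\widetilde{SN}^{*\beta}_+(X)(x)=\bigcup_{y\in U}\big(\widetilde{SN}^{*\beta}_x(y)\cap X(y)\big).$$

We assume that each $x$ has a parameter with $\beta\subset_*F(e)(x)$, so that all neighborhoods are defined. We abbreviate the lower and upper approximation operators to $\ell$ and $u$.

### 2.4. Diophantine representations and exponential polynomials

**Theorem 2.4** (Davis, Putnam, Robinson and Matiyasevich; see [9]). For every recursively enumerable $W\sqsubseteq\mathbb N$ there is an integer polynomial $p$ such that $n\in W$ if and only if $p(n,z_1,\dots,z_k)=0$ for some $z_1,\dots,z_k\in\mathbb N$.

**Definition 2.5.** An *exponential polynomial* in $a,b,c\in\mathbb N$ is a rational linear combination of functions $a^ib^jc^h\lambda^a\mu^b\nu^c$, where $i,j,h\in\mathbb N$ and $\lambda,\mu,\nu$ are positive integers.

## 3. Iterated approximations

### 3.1. The acceptance problem

**Definition 3.1.** A *word* is a composition of the letters $\ell$ and $u$, possibly empty, acting from right to left. In $T_*$, a word $w$ *accepts* $(X,x)$ if $\beta\subset_*(wX)(x)$. The *acceptance problem* asks whether an accepting word exists.

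**Proposition 3.2.** For $*\in\{p,a,s,t,n\}$ the acceptance problem is decidable, with $T_*$, $X$ and $x$ all part of the input.

***Proof*** Let $\widehat h$ be obtained from $h$ by lowering every multiplicity greater than $|\beta|+1$ to $|\beta|+1$. This does not change $h^-$ or $h^+$. Hence $\widehat{g\cup h}$ and $\widehat{g\cap h}$ are determined by $\widehat g$ and $\widehat h$, so $\ell$ and $u$ induce computable maps on truncated hesitant fuzzy sets.

For $*\neq m$, the truth of $\beta\subset_*h$ depends only on $h^-$, on the first $\min\{|h|,|\beta|\}$ grades of $h$, and on whether $|h|\leqslant|\beta|$. Truncation preserves these data.

Every grade of $wX$ occurs in $X$, in a neighborhood, or in the complement of a neighborhood. So only finitely many truncated sets are reachable, and they can be searched. ∎

This argument does not apply to the mean, and the multiplicities can record the whole word.

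**Example 3.3.** Let $U=\{x_1,x_2\}$, $A=\{e\}$ and $\beta=\{0.4\}$. Put $F(e)(x_i)=\{1,0.4,0\}$ and $X(x_i)=\{0.8,0.2\}$. In $T_m$, every $wX$ is constant on $U$, with least grade at most $0.2$ and greatest grade at least $0.8$. The multiplicity $r$ of $0.4$ becomes $2r$ under $\ell$ and $2r+2$ under $u$. Thus the $2^k$ words of length $k$ give $2^k$ different sets.

### 3.2. A normal form in classical spaces

**Definition 3.4.** Let $\operatorname{mean}[\beta]>0$. A space $T_m$ is *classical* if every $F(e)(x)$ is $\{0\}$ or $\{1\}$. The sets $\{y:F(e)(y)=\{1\}\}$ then cover $U$, and $N_x$ denotes the intersection of those that contain $x$. The space is *separated* if $N_x\neq N_y$ whenever $x\neq y$.

We have $x\in N_x$, and $y\in N_x$ implies $N_y\sqsubseteq N_x$. Conversely, every family with these two properties comes from a classical space, by taking the sets $N_x$ as the covering.

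In a classical space, $\widetilde{SN}^{m\beta}_x(y)$ consists of ones if $y\in N_x$ and of zeros otherwise. If all grades of $X$ lie in $(0,1)$, these zeros and ones are discarded in Definition 2.3, and
$$(\ell X)(x)=\bigcap_{y\in N_x}X(y),\qquad (uX)(x)=\bigcup_{y\in N_x}X(y).\tag{3.1}$$

**Definition 3.5.** Split a nonempty word $w$ into maximal runs of equal letters. Let $a$ be the length of the run that acts first. Let $c$ be the length of the run that acts last, with $c=0$ if there is only one run. Put $b=|w|-a-c$. The *profile* of $w$ consists of the letter that acts first, the letter that acts last, and $(a,b,c)$.

**Theorem 3.6.** In a classical space, let all grades of $X$ lie in $(0,1)$. The following statements hold.

(1) The set $wX$ depends only on the profile of $w$.

(2) For $k\geqslant2$, the words of length $k$ give at most $2k^2-6k+8$ different sets $wX$.

***Proof*** (1) The sets $N_x$ define a topology on $U$, with
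$$\operatorname{cl}S=\{x:N_x\sqcap S\neq\emptyset\},\qquad \operatorname{int}S=\{x:N_x\sqsubseteq S\}.$$
Let $M$ be the matrix with $M_{xy}=1$ if $y\in N_x$ and $M_{xy}=0$ otherwise. Let $D_V$ be the coordinate projection onto $V\sqsubseteq U$. If $V$ is open, then $D_VMD_V=D_VM$.

Fix a grade $\tau$. To a hesitant fuzzy set $Y$ attach the sets $P=\{x:Y^-(x)>\tau\}$ and $Q=\{x:Y^+(x)<\tau\}$, and the vector $v$ of multiplicities of $\tau$. By (3.1), the letters act as follows:
$$u:(P,Q,v)\mapsto(\operatorname{cl}P,\ \operatorname{int}Q,\ D_{U-\operatorname{cl}P}Mv),$$
$$\ell:(P,Q,v)\mapsto(\operatorname{int}P,\ \operatorname{cl}Q,\ D_{U-\operatorname{cl}Q}Mv).$$

Let $(P_0,Q_0,v_0)$ belong to $X$, and let $v_i$ be the vector after $i$ letters. By symmetry, assume that $u$ acts first. Then $v_a=D_{V_0}M^av_0$, where $V_0=U-\operatorname{cl}P_0$. This settles words with one run.

After the first $\ell$, the two sets are $P_1=\operatorname{int}\operatorname{cl}P_0$ and $Q_1=\operatorname{cl}\operatorname{int}Q_0$. Kuratowski's identities give $\operatorname{int}\operatorname{cl}P_1=P_1$ and $\operatorname{cl}\operatorname{int}Q_1=Q_1$. So from then on the pair is $(P_1,Q_1)$ after each $\ell$, and $(\operatorname{cl}P_1,\operatorname{int}Q_1)$ after each $u$. Define the open sets
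$$V_\ell=U-Q_1,\qquad V_u=U-\operatorname{cl}P_1,\qquad O=V_\ell\sqcap V_u.$$
For $i>a$, the vector $v_i$ is $D_{V_\ell}Mv_{i-1}$ or $D_{V_u}Mv_{i-1}$, according to the $i$-th letter to act.

Let $V$ be the one of $V_\ell,V_u$ that belongs to the last letter. Then
$$v_{a+b+c}=D_VM^cv_{a+b}=D_VM^cD_Vv_{a+b}.$$
This settles words with two runs, for which $b=0$.

If $b>0$, then $v_{a+b}$ is supported in the other one of $V_\ell,V_u$. Hence $D_Vv_{a+b}=D_Ov_{a+b}$. Moreover $D_Ov_i=D_OMD_Ov_{i-1}$ for every $i>a$, whichever letter acts. Therefore
$$v_{a+b+c}=D_VM^cD_OM^bD_{V_0}M^av_0.\tag{3.2}$$
In all cases the multiplicity of every grade depends only on the profile.

(2) There are $2$ profiles with one run and $2(k-1)$ with two runs. With more runs, $b\geqslant1$ if the first and last letters agree, and $b\geqslant2$ otherwise. The total is
$$2+2(k-1)+2\binom{k-1}2+2\binom{k-2}2=2k^2-6k+8.\qquad∎$$

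**Example 3.7.** The bound is attained for all $k\geqslant2$ by the following space and set.

| $x$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ |
|---|---|---|---|---|---|---|---|
| $N_x$ | $x_1$ | $x_1,x_2$ | $x_1,x_3$ | $x_4$ | $x_5$ | $x_1,x_4,x_6$ | $x_1,x_5,x_7$ |
| $X(x)$ | 0.5 | 0.2 | 0.8 | 0.2 | 0.8 | 0.2 | 0.8 |

Consider the multiplicity of $0.5$ in $wX$, where $|w|=k$. At $x_2$ it is $k$ minus the number of initial letters $\ell$, and at $x_3$ it is $k$ minus the number of initial letters $u$. At $x_6$ it is the number of final letters $u$, and at $x_7$ the number of final letters $\ell$. These four numbers determine the profile.

### 3.3. Exponential polynomials realized by classical spaces

Every word in which $u$ acts last can be written uniquely as
$$w=u^cw'\ell^a,\qquad c\geqslant1,\ a\geqslant0,\tag{3.3}$$
where $w'$ is empty or has the form $\ell w''u$. In this subsection $a$ and $c$ have this meaning and $b=|w'|$. All triples with $a\geqslant0$, $b\in\mathbb N-\{1\}$ and $c\geqslant1$ occur.

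**Theorem 3.8.** Let $\bar\beta=\operatorname{mean}[\beta]\in(0,1)$ be rational. Let $\mathcal F$ be a finite set of exponential polynomials that vanish at $c=0$. One can construct a classical space with an object $x_0$ that has the following property. From any rational linear combination $\Phi$ of members of $\mathcal F$, one can compute a set $X$, using three fixed grades in $(0,1)$, such that:

(1) If $w$ is empty or $\ell$ acts last, then $\operatorname{mean}[(wX)(x_0)]<\bar\beta$.

(2) If $w$ has the form (3.3), then $\operatorname{mean}[(wX)(x_0)]-\bar\beta$ has the same sign (positive, zero or negative) as $\Phi(a,b,c)$.

If $\mathcal F$ consists of polynomials, the space can be taken separated.

***Proof*** *Step 1: a spanning family.* A *chain* is a sequence $s=(s_0,\dots,s_d)$ of positive integers with $d\geqslant1$ and $s_0=s_d=1$. Let $S$ be the matrix with $S_{ji}=s_i$ for $i\leqslant j$ and $S_{ji}=0$ otherwise. For $0\leqslant I\leqslant J<d$ put
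$$\Phi_{s,I,J}(a,b,c)=\sum_{i=0}^{I}\sum_{j=i}^{J}(S^c)_{dj}(S^b)_{ji}(S^a)_{i0}.\tag{3.4}$$
We claim that every exponential polynomial vanishing at $c=0$ is a rational combination of these functions.

By induction on $I+J$, each single summand of (3.4) is an integer combination of them. Summing over weakly increasing index paths gives
$$\sum_{a\geqslant0}(S^a)_{ji}z^a=\frac{s_iz}{(1-s_iz)(1-s_{i+1}z)\cdots(1-s_jz)}\qquad(i<j).$$
Suppose that the segment $(s_i,\dots,s_j)$ is $(1,\lambda,\dots,\lambda,1)$, with $r\geqslant0$ middle entries. Then $(S^a)_{ji}$ is the sequence $g_{\lambda,r}(a)$ with generating function $z(1-z)^{-2}(1-\lambda z)^{-r}$. The trivial segment $(1)$, with $i=j$, gives the constant sequence $1$.

Let $G(z)$ be the generating function of a one-variable exponential polynomial that vanishes at $0$. The rational function $(1-z)^2G(z)/z$ is bounded at infinity, and its poles are reciprocals of positive integers. Its partial fraction expansion writes the given sequence as a combination of the $g_{\lambda,r}$. For a polynomial, only $\lambda=1$ is needed.

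Thus every exponential polynomial vanishing at $c=0$ is a combination of products $g(a)g'(b)g''(c)$ of segment sequences, with the third segment nontrivial. Joining the three segments at their end entries makes such a product a summand of (3.4). This proves the claim effectively.

*Step 2: the space.* Choose finitely many triples $(s,I,J)$ whose functions span all members of $\mathcal F$. For each triple take new, pairwise disjoint sets $C_0,\dots,C_{d-1}$ with $|C_i|=s_i$. Let $U$ consist of all these sets and two more objects $x_0,x_\infty$. Put $N_{x_0}=U$ and $N_{x_\infty}=\{x_\infty\}$. For $x\in C_i$ put
$$N_x=\begin{cases}C_0\sqcup\dots\sqcup C_i,&i\leqslant J,\\ C_0\sqcup\dots\sqcup C_i\sqcup\{x_\infty\},&i>J.\end{cases}$$
This defines a classical space. It is separated if all $s_i$ equal $1$.

*Step 3: the set $X$.* Write a positive multiple of $\Phi$ as $\sum\omega_{s,I,J}\Phi_{s,I,J}$ with integers $\omega_{s,I,J}$. Fix a rational $\varepsilon>0$ with $0<\bar\beta-2\varepsilon$ and $\bar\beta+\varepsilon<1$.

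Call an element *low* if all its grades equal $\bar\beta-2\varepsilon$. Call it *live* if its grades are $\bar\beta-\varepsilon$ and $\bar\beta+\varepsilon$, both occurring. Its *charge* is the multiplicity of $\bar\beta+\varepsilon$ minus that of $\bar\beta-\varepsilon$. For a family of low and live elements, Definition 2.1 gives two rules.

- The union pools the live members if there are any, and is low otherwise.
- The intersection is low if some member is low, and pools all members otherwise.

For each triple, let $X$ be live with charge $\omega_{s,I,J}$ on $C_0$, and live with charge $0$ on $C_1,\dots,C_I$. Let $X$ be low everywhere else.

The object $x_\infty$ stays low forever. So $x_0$ is low at the start and after each $\ell$, which proves (1).

Now let $w$ have the form (3.3). During $\ell^a$, exactly the sets $C_i$ with $i\leqslant I$ are live. Afterwards, every $u$ makes all objects except $x_\infty$ live, and every $\ell$ leaves exactly the sets $C_i$ with $i\leqslant J$ live.

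Charges stay constant on each $C_i$. For each triple, record them in coordinates $0,\dots,d-1$, and record the contribution of the triple to the charge of $x_0$ in coordinate $d$. Each letter multiplies this vector by $S$ and then erases the coordinates that are low. Since $S$ is lower triangular, erasing does not affect earlier coordinates.

Consequently, after $\ell^a$ the nonzero coordinates have $i\leqslant I$ and equal $\omega_{s,I,J}(S^a)_{i0}$. During $w'$ the coordinates $0,\dots,J$ evolve by $S^b$, and at its end the others are zero. During $u^c$ nothing is erased. Hence $(wX)(x_0)$ is live with charge
$$\sum\omega_{s,I,J}\Phi_{s,I,J}(a,b,c).$$
For a live element $h$, the difference $\operatorname{mean}[h]-\bar\beta$ is its charge times $\varepsilon/|h|$. This proves (2). ∎

Vanishing at $c=0$ does not restrict the sign patterns in (2), since any exponential polynomial may be multiplied by $c$.

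## 4. Undecidability of acceptance by the mean

### 4.1. Exponential inequalities in three unknowns

The notation of this subsection is independent of the preceding sections. We write $\|x\|$ for the distance from $x$ to the nearest integer.

The plan is as follows. The remainders of $b$ modulo $k$ linear functions of $a$ encode a candidate solution of a Diophantine equation. The unknown $c$ removes the integer part of a sum of series. The remaining fraction is small only if all $k$ remainders are small, and it also serves as a code for them. Testing the equation on this code requires one more integer, and for that we use the quotient of $b$ by the product of the moduli.

Fix a recursively enumerable set $W$ and a polynomial $p(n,z_1,\dots,z_k)$ as in Theorem 2.4. Adding a dummy variable, assume that $k\geqslant2$ and that $z_k$ does not occur in $p$. Let $\delta\geqslant1$ bound the degree of $p$ in each variable, including $n$. Put
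$$D=k\delta,\qquad K=6D,\qquad e_i=(D+1)^{i-1}\ \ (1\leqslant i\leqslant2k),\qquad d_j=1+j\cdot k!\ \ (1\leqslant j\leqslant k).$$
Choose a multiple $L$ of $k!$ with $L>2De_{2k}$, and a power of two $\lambda\geqslant16k$. Choose a positive integer $\Gamma$ such that all the numbers $\gamma_j=\Gamma/\prod_{i\neq j}(d_i-d_j)$ are integers, and put $\gamma=\sum_j|\gamma_j|$. Unless stated otherwise, asymptotic statements refer to $a\to\infty$ and are uniform in the other variables.

For integers $a\geqslant1$ and $b\geqslant0$ put
$$t=\lambda^a,\qquad Q_j=La+d_j,\qquad Q=\prod_jQ_j,\qquad z_j=b\bmod Q_j,\qquad Z=\max_j\lambda^{z_j}.$$
The $Q_j$ are pairwise coprime. Indeed, a prime dividing two of them divides $(i-j)k!$ for some $i\neq j$ and so is at most $k$, whereas $Q_j\equiv1\pmod{k!}$. By partial fractions, $\Gamma/Q=\sum_j\gamma_j/Q_j$. Hence
$$\frac{\Gamma b}{Q}\equiv\sum_{j=1}^k\frac{\gamma_jz_j}{Q_j}\pmod1.\tag{4.1}$$

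**Definition 4.1.** For integers $x\geqslant2$, $N\geqslant1$ and $v\geqslant0$ let
$$\sigma_0(x,N,v)=\sum_{i\geqslant1}x^{v-iN}=\frac{x^v}{x^N-1},$$
$$\sigma_1(x,N,v)=\sum_{i\geqslant1}(iN-v)x^{v-iN}=x^v\left(\frac{N-v}{x^N-1}+\frac{N}{(x^N-1)^2}\right).$$
Put
$$f=\sum_{j=1}^k\Big[\sigma_0(\lambda,Q_j,b)+\sigma_0(\lambda^2,Q_j,b+e_ja)+\sigma_1(\lambda^2,Q_j,b+e_{k+j}a)\Big].$$
Let $\theta$ be the same sum with each third argument reduced modulo $Q_j$. For $c\in\mathbb N$ put
$$\xi=c+f+\frac ta-3k\lambda^{2b}t^L,\qquad \rho=t^L\xi.$$

Reducing $v$ modulo $N$ deletes exactly the terms with $iN\leqslant v$, and these terms are integers. So $f-\theta$ is an integer, and $\theta$ depends on $b$ only through $z_1,\dots,z_k$.

If $Z\leqslant a$, then $z_j+e_ia<Q_j$ for all $i,j$. In that case $\theta=\Theta(t)$, where
$$\Theta(T)=\sum_{j=1}^k\left[\frac{v_j}{\lambda^{d_j}T^L-1}+x_jT^{2e_j}\varphi_j+x_{k+j}T^{2e_{k+j}}\varphi_j+y_jT^{2e_{k+j}}\varphi_j^2\right].\tag{4.2}$$
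Here $\varphi_j=(\lambda^{2d_j}T^{2L}-1)^{-1}$, and
$$v_j=\lambda^{z_j},\qquad x_j=\lambda^{2z_j},\qquad x_{k+j}=(Q_j-e_{k+j}a-z_j)\lambda^{2z_j},\qquad y_j=Q_j\lambda^{2z_j}\tag{4.3}$$
are integers of size $O(a^3)$.

**Proposition 4.2.** The following statements hold for all sufficiently large $a$ and all $b$.

(1) If $a$ is a power of two, then $\xi=\theta$ for some $c\in\mathbb N$.

(2) If $c\in\mathbb N$ and $|\rho|\leqslant a$, then $a$ is a power of two and $\xi=\theta$.

(3) $t^L\theta\geqslant\lambda^{-d_k}Z$. If $Z\leqslant a$, then also $t^L\theta\leqslant Z$.

***Proof*** (1) The deleted terms of the series $\sigma_1$ are nonpositive, and each of the $2k$ series $\sigma_0$ is at most $\lambda^{2b}t^L$. Since $a$ divides $t$, the number
$$c=3k\lambda^{2b}t^L-(f-\theta)-t/a$$
is a nonnegative integer. It gives $\xi=\theta$.

(2) The number $\theta$ is a sum of $3k$ series of the form $\sum_{h\geqslant1}c_h\lambda^{-h}$, with integers $0\leqslant c_h\leqslant h$. As $\sum_{h\geqslant1}h\lambda^{-h}\leqslant2/\lambda$, we have
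$$0<\theta\leqslant6k/\lambda<1/2.$$

In each series the indices of the nonzero terms are more than $a$ apart. So at most $3k$ indices in $[1,a]$ are used. Put $J=\lfloor a/(3k+1)\rfloor$. For some $i\in\{0,J,\dots,3kJ\}$, no index in $(i,i+J]$ is used. After multiplication by $\lambda^i$, the terms with $h\leqslant i$ become integers. Since $i+J\leqslant a$, it follows that
$$\|\lambda^i\theta\|\leqslant3k\sum_{h\geqslant1}(a+h)\lambda^{-J-h}\leqslant(a+1)\lambda^{-J}.$$
Also $|\lambda^i\xi|\leqslant a\lambda^{i-a}\leqslant a\lambda^{-J}$. Since $\xi\equiv\theta+t/a\pmod1$, for large $a$ we obtain
$$\|\lambda^it/a\|\leqslant(2a+1)\lambda^{-J}<1/a.$$

Thus $a$ divides $\lambda^{i+a}$. It is therefore a power of two and divides $t$. Now $\xi\equiv\theta\pmod1$, and both have absolute value less than $1/2$. So $\xi=\theta$.

(3) The first bound follows from $\theta\geqslant\lambda^{z_j}/(\lambda^{d_j}t^L-1)$. If $Z\leqslant a$, then (4.2) gives
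$$t^L\theta\leqslant\frac{kZ}{\lambda-1}+O\big(a^3t^{2e_{2k}-L}\big)\leqslant Z$$
for large $a$. ∎

**Proposition 4.3.** There are an integer $\kappa>\gamma+2^\Gamma$ and a polynomial $R\in\mathbb Z[n,T]$ with $\deg_TR<2DL$ that have the following property. If $a$ is a power of two, $0\leqslant n\leqslant a$ and $Z\leqslant a$, then
$$\frac{R(n,t)\theta^D}{a}\equiv\frac{\kappa g+o(1)}{a}\pmod1,\qquad\text{where }\ g=\lambda^{2\delta(z_1+\dots+z_k)}p(n,z_1,\dots,z_k).$$

***Proof*** First regard the $v_j,x_i,y_j$ in (4.2) as indeterminates, and expand $\Theta$ in descending powers of $T$. The exponents that occur are:

- $-L,-2L,\dots$ with $v_j$;
- $2e_i-2L,\ 2e_i-4L,\dots$ with $x_i$;
- $2e_{k+j}-4L,\ 2e_{k+j}-6L,\dots$ with $y_j$.

Let $\alpha\in\mathbb N^{2k}$ have coordinate sum $D$, and write $\alpha\cdot e=\sum_i\alpha_ie_i$. We claim that the coefficient of $T^{2\alpha\cdot e-2DL}$ in $\Theta^D$ is $c_\alpha x^\alpha$ for a positive rational number $c_\alpha$.

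Consider a product of $D$ terms that contributes to this coefficient. Let $\alpha'_i$ count its factors with $x_i$, together with its factors with $y_{i-k}$ when $i>k$. Comparing exponents gives $2\alpha'\cdot e\equiv2\alpha\cdot e\pmod L$. Both sides lie in $[0,L)$, so they are equal. Uniqueness of expansions in base $D+1$ gives $\alpha'=\alpha$. In particular no factor contains a $v_j$. The exponent of the product is then at most $2\alpha\cdot e-2DL$, with equality only if every factor is the first term of some $x_i$. This proves the claim.

The expression
$$G=(x_1\cdots x_k)^\delta\,p\Big(n,\ d_1-\frac{x_{k+1}}{x_1},\ \dots,\ d_k-\frac{x_{2k}}{x_k}\Big)=\sum_\alpha G_\alpha(n)x^\alpha$$
is an integer polynomial, homogeneous of degree $D$ in the $x_i$. Put
$$R(n,T)=\kappa\sum_\alpha c_\alpha^{-1}G_\alpha(n)\,T^{2DL-2\alpha\cdot e}.$$
By the claim, the coefficient of $T^0$ in $R\Theta^D$ is $\kappa G$. Only finitely many positive powers of $T$ occur in $R\Theta^D$. Choose $\kappa>\gamma+2^\Gamma$ so that their coefficients, and $R$ itself, are integer polynomials.

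The expression $R\Theta^D$ is a fixed finite sum of monomials in $n,v_j,x_i,y_j$, each multiplied by a fixed rational function of $T$. Each of these rational functions differs from its polynomial part by $O(1/T)$.

Now substitute (4.3) and $T=t$. The monomials are bounded by a fixed power of $a$, so the negative powers of $T$ contribute $o(1)$. The positive powers contribute a multiple of $t$, hence of $a$. Finally,
$$d_j-x_{k+j}/x_j=z_j-(L-e_{k+j})a,$$
so $G\equiv g\pmod a$. ∎

**Theorem 4.4.** For every recursively enumerable $W\sqsubseteq\mathbb N$ there are an integer polynomial $P$ and positive integers $a_0,K$ such that $n\in W$ if and only if
$$P(n,a,b,c,2^a,2^b)\geqslant0$$
for some $a,b,c\in\mathbb N$ with $a\geqslant a_0+n^K$.

***Proof*** Put
$$Y=t^{2DL}+\frac{R(n,t)\xi^D}{a},\qquad\Delta=\Gamma\Big(\frac bQ-Y\Big),\qquad\Psi=\prod_{r=0}^{\Gamma}(\Delta-r),$$
and consider the inequality
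$$\rho^{K+2}+a^3\Psi^2<a\rho^2.\tag{4.4}$$
Both sides are rational functions of $n,a,b,c,2^a,2^b$. Their denominators are products of the positive numbers $a$, $Q_j$, $\lambda^{Q_j}-1$ and $\lambda^{2Q_j}-1$. Clearing them turns (4.4) into $P_1>0$ for an integer polynomial $P_1$. We take $P=P_1-1$ and show that it works when $a_0$ is large enough.

*Suppose that (4.4) holds and $a\geqslant a_0+n^K$.* Since $K$ is even, (4.4) gives
$$|\rho|<a^{1/K},\qquad|a\Psi|<|\rho|.$$
By Proposition 4.2 (2), $a$ is a power of two and $\xi=\theta$. By Proposition 4.2 (3), $Z\leqslant\lambda^{d_k}a^{1/K}\leqslant a$, and then $0<\rho\leqslant Z$.

Formula (4.1) and Proposition 4.3 now give
$$\Delta\equiv\frac{\eta-\Gamma\kappa g}{a}\pmod1,\qquad\text{where }\ |\eta|\leqslant\gamma\max_jz_j+1\leqslant\gamma Z.$$
Since $n\leqslant a^{1/K}$, we have
$$|g|=O\big((n+1)^\delta Z^{3D}\big)=O(a^{4D/K})=O(a^{2/3}).$$
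Hence $|\eta-\Gamma\kappa g|\leqslant a/2$, and so $|\eta-\Gamma\kappa g|=a\|\Delta\|$.

Every factor of $\Psi$ has absolute value at least $\|\Delta\|$, and at most one has absolute value less than $1/2$. Therefore $a\|\Delta\|\leqslant2^\Gamma|a\Psi|<2^\Gamma Z$. It follows that
$$\kappa|g|<(\gamma+2^\Gamma)Z<\kappa Z.$$
But $g$ is an integer multiple of $\lambda^{2\delta(z_1+\dots+z_k)}$, which is at least $Z$. So $g=0$. Thus $p(n,z_1,\dots,z_k)=0$ and $n\in W$. All lower bounds on $a$ used here are independent of $n,b,c$, which fixes $a_0$.

*Conversely, suppose that $n\in W$.* Fix a solution $z_1,\dots,z_k$ of $p=0$. Since $z_k$ does not occur in $p$, we may assume that $z_k=\max_jz_j$ and
$$(\gamma z_k+1)(\Gamma+1)^\Gamma\leqslant\tfrac12\lambda^{z_k-d_k}.\tag{4.5}$$
Let $a$ be a power of two that is sufficiently large in terms of $n$ and this solution. By the Chinese remainder theorem, some $b_0\in[0,Q)$ has the remainders $z_j$ modulo $Q_j$. These remainders determine $\theta$.

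By Proposition 4.3 with $g=0$,
$$t^{2DL}+R(n,t)\theta^D/a=y+o(1/a)$$
for an integer $y$. It is positive because $0<\theta<1$ and $\deg_TR<2DL$. Put $b=b_0+Qy$. This does not change $\theta$. By Proposition 4.2 (1), choose $c\in\mathbb N$ with $\xi=\theta$.

Then $\Delta=\Gamma b_0/Q+o(1/a)$. By (4.1), $\Delta$ is within $(\gamma z_k+1)/a$ of an integer, and that integer lies in $[0,\Gamma]$. The other factors of $\Psi$ have absolute value at most $\Gamma+1$. So (4.5) and Proposition 4.2 (3) give $|a\Psi|\leqslant\rho/2$. Also $0<\rho^K\leqslant Z^K\leqslant a/2$. The left side of (4.4) is therefore at most $\frac34a\rho^2$, and (4.4) holds. ∎

### 4.2. The acceptance problem in classical spaces

**Theorem 4.5.** Let β have rational grades and $0<\operatorname{mean}[\beta]<1$. The following statements hold.

(1) For every recursively enumerable $W\sqsubseteq\mathbb N$ there are a classical space $T_m=(U,F,A)_\beta$, an object $x_0$, and a computable sequence $X_0,X_1,\ldots\in HF(U)$ using three fixed grades, such that
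$$n\in W\iff\beta\subset_m(wX_n)(x_0)\ \text{ for some word }w.$$

(2) There are a classical space and an object $x_0$ for which the acceptance problem, with $X$ as the only input, is undecidable. In this space, no computable function of $X$ bounds the length of the shortest accepting word when one exists.

***Proof*** (1) Take $P,a_0,K$ from Theorem 4.4. Put $r_n=a_0+n^K$ and
$$E_n(a,b,c)=P(n,\ a+r_n,\ b,\ c,\ 2^{r_n}2^a,\ 2^b).$$
The function $E_n$ takes integer values on $\mathbb N^3$, and it takes a nonnegative value there exactly when $n\in W$. Define
$$\Phi_n(a,b,c)=c\,\Big[b\big(2E_n(a,b-2,c-1)+1\big)-1\Big].\tag{4.6}$$
There is one finite set $\mathcal F$ of functions $a^ib^jc^h\lambda^a\mu^b$, with $h\geqslant1$, that spans all the $\Phi_n$. The coefficients are computable from $n$. Theorem 3.8 gives one space for $\mathcal F$ and a set $X_n$ for each $\Phi_n$.

Some word accepts $(X_n,x_0)$ if and only if $\Phi_n(a,b,c)\geqslant0$ for some $a\geqslant0$, $b\in\mathbb N-\{1\}$ and $c\geqslant1$. For $b=0$ we have $\Phi_n=-c<0$. For $b\geqslant2$, the number $E_n(a,b-2,c-1)$ is an integer, and $\Phi_n\geqslant0$ exactly when it is nonnegative. This proves (1).

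(2) Apply (1) to a nonrecursive $W$. A computable bound on the length of the shortest accepting word would decide $W$ by exhaustive search. ∎

The exponentials in this proof come from objects that share a neighborhood. Without such objects, the problem is exactly a question about ordinary polynomials.

**Theorem 4.6.** Consider separated classical spaces and sets $X$ with grades in $(0,1)$, with the space as part of the input. The following statements hold.

(1) The acceptance problem is Turing equivalent to the solvability in $\mathbb N^3$ of $q(a,b,c)\geqslant0$ for integer polynomials $q$.

(2) Deciding whether $\beta=_m(wX)(x)$ for some word $w$ is Turing equivalent to Hilbert's tenth problem in three unknowns over $\mathbb N$.

***Proof*** In a separated space, the matrix $M$ becomes unitriangular when the objects are ordered by $|N_x|$. So the entries of $M^i$ are polynomials in $i$.

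Group the nonempty words by their first letter, their last letter, and whether they have one, two or more runs. In each group, the triples $(a,b,c)$ of the profiles form a translate of a coordinate copy of $\mathbb N$, $\mathbb N^2$ or $\mathbb N^3$. Let $\mu_\tau$ be the multiplicity of $\tau$ in $(wX)(x)$. By (3.2) and the two shorter formulas in its proof,
$$\sum_\tau(\tau-\operatorname{mean}[\beta])\,\mu_\tau$$
is a computable rational polynomial in $a,b,c$ on each group. It has the sign of $\operatorname{mean}[(wX)(x)]-\operatorname{mean}[\beta]$. The empty word is checked directly. This reduces each problem to finitely many inequalities or equations in at most three unknowns.

For the converse reductions, use the last assertion of Theorem 3.8. In (1), take (4.6) with $q$ in place of $E_n$. In (2), take
$$\Phi=c\cdot q(a,b,c-1)\cdot q(a,1,c-1),$$
where the last factor covers the missing value $b=1$. ∎

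## 5. Conclusion

Among the six inclusion relationships used in [6], the mean is the only one for which acceptance by iterated approximations is undecidable. Neither an intricate hesitant table nor exponentially many compositions are needed for this. Undecidability already occurs for one classical covering, where the number of different results of length $k$ grows only quadratically. Its source is the counting of repeated grades: if repetitions are discarded, only finitely many sets are reachable.

The undecidable space is large, and we have not tried to minimize it. We also leave the separated classical case open. Theorem 4.6 identifies it with Diophantine problems in three unknowns that are, to our knowledge, unsolved.
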